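\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\vsupp}{\mathrm{vsupp}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}

\title{The Maximum Intersection of More Than $q$ Hamming Balls at Odd Distance and Orthogonal Latin Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N_t^q(s,d)$ be the largest size of the intersection of $s$ Hamming balls of radius $t$ in $\Z_q^n$ whose centers have minimum distance at least $d$. Junnila, Laihonen, Lehtil\"a and Padavu Devaraj determined this value for three balls ($q\neq 6$, $n$ large). They asked whether the optimal centers of more balls have a universal description, which could give a general formula. We show how far such a formula can reach when $s>q\ge3$, $d=2e+1\ge 3$ and $n$ is sufficiently large.

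For $e<t\le e+q-2$, we give a closed formula valid for every $s>q$. For larger $t$, it still gives the $q-2$ highest coefficients of $N_t^q(s,d)$ as a polynomial in $n$. At the next radius, $t=e+q-1$, the value encodes classical problems of design theory. In particular, with $k=q-1$, the value $N_{e+k}^q(k^2+1,2e+1)$ exceeds the volume of a ball of radius $k-1$ by exactly $k^k\min\{e+1,M(k)+2\}$, where $M(k)$ is the maximum number of mutually orthogonal Latin squares of order $k$. Moreover, for $s=k^2+1$, $d=2k+1$ and $t\ge 2k$, the optimal centers are equidistant, as they are for three balls, if and only if a projective plane of order $k$ exists.
\end{abstract}

\section{Introduction}

This paper concerns the largest possible intersection of many $q$-ary Hamming balls centered at the words of an error-correcting code. In Levenshtein's sequence reconstruction problem~\cite{Lev}, this quantity tells how many distinct noisy copies of a codeword are needed to narrow it down to a list of a given length. For long binary words, the answer is a sum of products of binomial coefficients~\cite{JLL24}. We show that larger alphabets behave differently when the minimum distance is odd and there are more balls than symbols. There is a closed formula up to a certain radius, and one step later the answer depends on the existence of finite geometries.

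We use the notation of~\cite{JLLP}. Let $\Z_q=\{0,1,\dots,q-1\}$ and $[a,b]=\{a,a+1,\dots,b\}$. A word $\bx\in\Z_q^n$ has \emph{support} $\supp(\bx)=\{i\mid x_i\ne0\}$, \emph{value support} $\vsupp(\bx)=\{(i,x_i)\mid x_i\neq0\}$ and \emph{weight} $w(\bx)=|\supp(\bx)|$. The Hamming distance satisfies
\begin{equation}\label{eqDist}
d(\bx,\by)=w(\bx)+w(\by)-|\supp(\bx)\cap\supp(\by)|-|\vsupp(\bx)\cap\vsupp(\by)|.
\end{equation}
The ball $B_t(\bx)$ of radius $t$ contains $V_q(n,t)=\sum_{i=0}^t\binom ni(q-1)^i$ words. Binomial coefficients with a negative lower index are zero. For a code $S\subseteq\Z_q^n$, put $I_t(S)=\bigcap_{\bc\in S}B_t(\bc)$, and let
\[
N_t^q(s,d)=\max\{|I_t(S)| \mid S\subseteq\Z_q^n,\ |S|=s,\ d_{\min}(S)\ge d\}.
\]
Thus $N_t^q(s,d)+1$ is the least number of distinct channel outputs, each with at most $t$ substitutions, that guarantees a list of length at most $s-1$ for every code of minimum distance at least $d$.

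\emph{Throughout the paper, we assume that}
\[
s>q\ge3,\qquad d=2e+1\ge3,\qquad t=e+\ell,\quad \ell\ge1 .
\]
These parameters are fixed while $n$ grows. We write
\[
k=q-1\qquad\text{and}\qquad s-1=k(m-1)+u,\quad u\in[1,k],
\]
so that $m=\lceil (s-1)/k\rceil\ge2$.

Our first result (Theorem~\ref{thmFormula}) is that, for $\ell\le q-2$ and large $n$, the value $N_t^q(s,d)$ equals
\begin{equation}\label{eqF}
F_\ell(n)=V_q(n,\ell-1)+k^\ell\left(\binom{n-m}{\ell-m}+\sum_{i=0}^u(-1)^i\binom ui\binom{n-m-ie}{\ell-m+1}\right).
\end{equation}
For $\ell\ge q-1$, it equals $F_\ell(n)+\Ordo(n^{\ell-q+1})$.

Our second result (Theorem~\ref{thmDesign}) shows that, for every $q$ and $d$ as above, neither the range $\ell\le q-2$ nor the error term can be improved. If $s=mk+1$ with $m\in[2,k]$, then the first coefficient missed by~\eqref{eqF} is given by the maximum number of parallel classes in a partial transversal design. For $m=k$ and large $n$, this yields
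\[
N_{e+k}^{q}(k^2+1,2e+1)=V_q(n,k-1)+k^k\min\{e+1,M(k)+2\},
\]
where $M(k)$ is the maximum number of mutually orthogonal Latin squares of order $k$. Hence, a general formula for $N_t^q(s,d)$, even one valid only for large $n$, would also be a formula for $M(k)$ and would tell which orders of projective planes occur. The smallest instance is the following.

\begin{example}
Let $q=3$, and let $S$ consist of the words
\[
11100000,\quad 20011000,\quad 02020100,\quad 00202200,\quad 00000011,
\]
padded with zeros to length $n$. All pairwise distances equal $5$. The first four words and the first six coordinates are the points and the lines of the affine plane of order $2$. The set $I_4(S)$ consists of the $2n+1$ words of weight at most one and the $12$ words with support $\{1,6\}$, $\{2,5\}$ or $\{3,4\}$. These supports are the three parallel classes of the plane. By Corollary~\ref{corMOLS}, the size $2n+13$ is optimal for large $n$.
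\end{example}

\subsection{Related Work}

The earlier results closest to ours are the following.
\begin{itemize}
\item Two balls were treated by Levenshtein~\cite{Lev} and three binary balls by Yaakobi and Bruck~\cite{YB}. The growth rate for three binary balls of linear radius is studied in~\cite{VWV}.
\item For $q=2$ and large $n$, Junnila, Laihonen and Lehtil\"a~\cite{JLL24} determined $N_{e+\ell}^2(s,2e+1)$ for $3\le s\le\ell+1$. There, centers with pairwise disjoint supports are optimal.
\item The list size with $V_q(n,\ell-1)+1$ channels is studied in~\cite{JLL21} for $q=2$ and in~\cite{JLL25} for $q\ge3$. The degenerate case $s\ge \ell(q-1)+2$ of~\eqref{eqF}, where only $V_q(n,\ell-1)$ remains, belongs to that line of work, and we claim no novelty for it.
\item Junnila, Laihonen, Lehtil\"a and Padavu Devaraj~\cite{JLLP} gave a formula for $|I_t(S)|$ when $S$ is given. For $s=3$, $q\ge3$ and large $n$, they proved that the optimal centers are equidistant, and they determined $N_t^q(3,d)$ for $q\ne6$. In their conclusion, they ask for universal conditions on the optimal centers of more than three balls, with a view to a general formula for $N_t^q(s,d)$. This is the question that we address.
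\end{itemize}

We borrow three ideas. Separating a bounded set of coordinates from the rest, as in Lemma~\ref{lemLex}, comes from the asymptotic analysis in~\cite[Section~III]{JLLP}. Moving the centers to weights $e$ and $e+1$, and then counting the words outside $B_{\ell-1}(\zero)$, is done for $q=2$ in~\cite{JLL24}. The way in which the supports meet in a $q$-ary code of constant weight $w$ and distance $2w-1$ is well known; see, for example,~\cite{CDLL}.

Projective planes are also known to govern the \emph{existence} of certain extremal codes, such as the binary equidistant codes in~\cite{vL}. In our setting, admissible codes always exist, since $n$ is arbitrarily large. The planes are forced by the maximization of $|I_t(S)|$.

\subsection{Structure of the Paper}

In Section~\ref{secLines}, we turn the problem into one of covering points by lines, and we bound the number of words that do not come from covers. Section~\ref{secFormula} contains the proof of formula~\eqref{eqF}. Section~\ref{secDesigns} deals with larger radii and gives the connection to Latin squares and projective planes. Section~\ref{secConclusion} lists what remains open. Table~\ref{tabNotation} collects the notation.

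\begin{table}[h]
\centering
\caption{Notation}\label{tabNotation}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cl}
\hline
Notation & Meaning\\
\hline
$k,\ m,\ u$ & $k=q-1$ and $s-1=k(m-1)+u$ with $u\in[1,k]$.\\
$N_\ell(n)$ & The polynomial that equals $N^q_{e+\ell}(s,2e+1)$ for large $n$.\\
$X$ & The points of a centered code (its words of weight $e+1$).\\
$\eps$ & The number (0 or 1) of words of weight $e$ in a centered code.\\
$\cov_\ell(S)$ & The number of sets of $\ell$ lines that cover $X$.\\
$h_\ell(S)$ & The number of words of weight greater than $\ell$ in $I_{e+\ell}(S)$.\\
$P(m,k,e)$ & The maximum number of parallel classes (Section~\ref{secDesigns}).\\
$M(k)$ & The maximum number of mutually orthogonal Latin squares of order $k$.\\
\hline
\end{tabular}
\end{table}

\section{From Balls to Points and Lines}\label{secLines}

From now on, a \emph{code} has $s$ words and minimum distance at least $d$. It is \emph{$\ell$-optimal} if $|I_{e+\ell}(S)|=N_{e+\ell}^q(s,d)$, and \emph{centered} if $S\subseteq B_{e+1}(\zero)$. We say that $n$ is \emph{large} if $n\ge st+\ell(q^{st}+1)$. We make no attempt to optimize this threshold.

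\subsection{The Dependence on the Length and the Radius}

We first show that a code which is optimal for one radius is optimal for all smaller radii.

\begin{lemma}\label{lemLex}
For large $n$, every $\ell$-optimal code is $\lambda$-optimal for all $\lambda\in[1,\ell]$, and it is a translate of a centered code. Moreover, there are polynomials $N_\ell$ such that $N_{e+\ell}^q(s,d)=N_\ell(n)$ for large $n$, and
\begin{equation}\label{eqRec}
N_\ell(n+1)-N_\ell(n)=kN_{\ell-1}(n)\qquad(\ell\ge2).
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu=st$. If $I_t(S)\neq\emptyset$, we may translate $S$ so that $\zero\in I_t(S)$, and then permute the coordinates so that all supports lie in $[1,\nu]$. The codes supported in $[1,\nu]$ form a finite family $\mathcal F$ that does not depend on $n$. It contains a code whose supports are disjoint and of size $e+1$. Hence, for each $\lambda\in[1,\ell]$, the value $N^q_{e+\lambda}(s,d)$ is positive and is attained in $\mathcal F$.

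For $S\in\mathcal F$, let $a_j(S)$ be the number of words supported in $[1,\nu]$ whose largest distance to a word of $S$ is $e+j$. By the triangle inequality, $a_j(S)=0$ for $j\le 0$. Therefore,
\begin{equation}\label{eqLayers}
|I_{e+\lambda}(S)|=\sum_{j=1}^{\lambda}a_j(S)\,V_q(n-\nu,\lambda-j).
\end{equation}
We have $\sum_j a_j(S)\le q^\nu$. For large $n$ and $i\in[1,\ell]$, a termwise comparison gives $V_q(n-\nu,i)>q^\nu V_q(n-\nu,i-1)$. Thus $S\in\mathcal F$ is $\lambda$-optimal if and only if $(a_1(S),\dots,a_\lambda(S))$ is lexicographically maximal over $\mathcal F$.

It follows that an $\ell$-optimal code is $\lambda$-optimal. Taking $\lambda=1$ shows that $I_{e+1}(S)\ne\emptyset$, so a translate of $S$ is centered. Finally, one code $S\in\mathcal F$ is optimal for all $\lambda\in[1,\ell]$ and all large $n$. Hence the last claim follows from~\eqref{eqLayers} and the identity $V_q(n+1,i)-V_q(n,i)=kV_q(n,i-1)$.
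\end{proof}

The recurrence turns an exact value at one radius into an estimate at all larger radii.

\begin{lemma}\label{lemLift}
Suppose that $N_\lambda-F_\lambda=ck^\lambda$ for some $\lambda\ge1$ and some constant $c$. Then, for all $\ell\ge\lambda$,
\[
N_\ell(n)=F_\ell(n)+ck^\ell\binom n{\ell-\lambda}+\Ordo(n^{\ell-\lambda-1}).
\]
\end{lemma}
\begin{proof}
By Pascal's rule, the polynomials $F_\ell$ also satisfy~\eqref{eqRec}. Hence the finite difference of order $\ell-\lambda$ of $N_\ell-F_\ell$ is the constant $ck^\ell$.
\end{proof}

\subsection{Centered Codes}\label{secCentered}

Let $S$ be a centered code. The weights of any two of its words add up to at least $2e+1$. Hence all its words have weight $e+1$, except possibly one word of weight $e$, called the \emph{short word}. Let $\eps=1$ if there is a short word and $\eps=0$ otherwise.

We call the words of weight $e+1$ \emph{points} and denote their set by $X$, so $|X|=s-\eps$. We call the $n$ coordinates \emph{lines}. A point $\bc$ lies on the line $i$ if $c_i\ne0$. A line may be empty, and several lines may consist of the same single point. By~\eqref{eqDist}, the following properties hold.
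\begin{itemize}
\item[(L1)] Every point lies on exactly $e+1$ lines.
\item[(L2)] Two points lie on at most one common line. If they have one, then their symbols on it differ and their distance is $d$. Otherwise, their distance is $d+1$.
\item[(L3)] The lines in the support of the short word are empty.
\end{itemize}
By (L2), a line has at most $k$ points. It is \emph{full} if it has exactly $k$ points.

Conversely, take a family of nonempty subsets of size at most $k$ of an $(s-1)$-set. Suppose that two members share at most one element and that every element lies in at most $e+1$ members. Add singletons until every element lies in exactly $e+1$ members. Give each member its own coordinate, in which its elements receive distinct nonzero symbols, and put a short word on $e$ further coordinates. For $n\ge s(e+1)$, the result is a centered code, and we say that it \emph{realizes} the family.

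Now let $\bv\in\Z_q^n$. The \emph{gain} of $\bc\in S$ is $|\supp(\bv)\cap\supp(\bc)|+|\vsupp(\bv)\cap\vsupp(\bc)|$. We say that a line $i\in\supp(\bv)$ \emph{marks} a point $\bc$ if $v_i=c_i$. By (L2), a line marks at most one point. The gain of a point is the number of lines of $\supp(\bv)$ through it plus the number of marks on it. If $w(\bv)=\ell-1+g$, then~\eqref{eqDist} gives
\begin{equation}\label{eqGain}
\bv\in I_{e+\ell}(S)\iff
\begin{cases}\text{every point has gain at least } g,\text{ and}\\ \text{the short word, if any, has gain at least } g-1.\end{cases}
\end{equation}

For $g\le0$, this always holds. For $g=1$, it says that $\supp(\bv)$ is an \emph{$\ell$-cover}, that is, a set of $\ell$ lines which together contain all points. The words of $I_{e+\ell}(S)$ with $g\ge2$ are called \emph{$\ell$-heavy}. Let $\cov_\ell(S)$ be the number of $\ell$-covers and $h_\ell(S)$ the number of $\ell$-heavy words. Then
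\begin{equation}\label{eqCount}
|I_{e+\ell}(S)|=V_q(n,\ell-1)+k^\ell\cov_\ell(S)+h_\ell(S).
\end{equation}

\subsection{Heavy Words}

Let $\bv$ be an $\ell$-heavy word of weight $\ell-1+g$. If $\eps=1$, then $\supp(\bv)$ meets the support of the short word, and we discard one line of this intersection; it is empty by (L3). The remaining
\[
r=\ell-1+g-\eps
\]
lines of $\supp(\bv)$ are called \emph{active}. They give every point a gain of at least $g$. The letters $g$ and $r$ keep this meaning whenever we discuss a heavy word.

\begin{lemma}\label{lemBasic}
Every $\ell$-heavy word of a centered code has the following properties.
\begin{itemize}
\item[(a)] We have $g(s-q)\le q(\ell-1)$. In particular, $2s\le q(\ell+1)$.
\item[(b)] If $g=2$, then $|X|\le\binom{r+1}2$. If equality holds and $\eps=0$, then every active line has $r$ points, and the word is determined by its support.
\end{itemize}
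\end{lemma}
\begin{proof}
(a) By~\eqref{eqGain}, the gains of the words of $S$ add up to at least $gs-\eps$. Each line of $\supp(\bv)$ contributes at most $k+1=q$ to this sum. If $\eps=1$, the discarded line contributes at most $2\le q-1$. Hence $gs\le q(\ell-1+g)$. The second inequality follows because $g\ge2$ and $s>q$.

(b) At most $\binom r2$ points lie on two or more active lines. Every other point lies on a single active line and is marked by it, so there are at most $r$ of them. In the case of equality, each active line has $r-1$ points of the first kind and one point of the second kind. The latter point determines the symbol of $\bv$ on that line.
\end{proof}

The next lemma will show that an optimal code must have an $m$-cover.

\begin{lemma}\label{lemNoCover}
Let $S$ be a centered code.
\begin{itemize}
\item[(a)] If $\ell<m$, then $\cov_\ell(S)=h_\ell(S)=0$.
\item[(b)] If $m\le k-1$ and $\cov_m(S)=0$, then $h_m(S)<k^m$.
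\end{itemize}
\end{lemma}
\begin{proof}
(a) Fewer than $m$ lines contain at most $k(m-1)<s-1$ points. Furthermore, $2s-qm=(k-1)(m-2)+2u>0$, so Lemma~\ref{lemBasic}(a) excludes heavy words.

(b) Consider an arbitrary $m$-heavy word.

\textbf{Case 1:} $m\ge3$. Then $k\ge4$, and
\[
2(s-q)-q(m-1)=(k-1)(m-3)+2(u-1)\ge0 .
\]
By Lemma~\ref{lemBasic}(a), we get $m=3$, $u=1$ and $g=2$. Thus $s=2k+2\ge10$ and $r=4-\eps$. Lemma~\ref{lemBasic}(b) now forces $\eps=0$ and $s=10$, and it holds with equality. Hence the word is determined by a set of four lines with four points each. By (L2), there are at most $\lfloor\binom{10}2/\binom42\rfloor=7$ such lines. Therefore, $h_3(S)\le\binom74<4^3$.

\textbf{Case 2:} $m=2$. Then $k\ge3$, $s\ge5$ and $r=g+1-\eps$. At most one active line passes through two given points. Hence any two points together carry at least $\mu=2g-(r+1)=g-2+\eps$ marks. The total number of marks is at most $r=\mu+3-2\eps$.

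If $\mu\ge1$, then the two points with the fewest marks carry at least $\mu$ marks, and every other point carries at least one. Thus $|X|-2\le3-2\eps$, which gives $s=5$ and $\eps=0$. If $\mu=0$, then $g=2$ and $\eps=0$, and Lemma~\ref{lemBasic}(b) gives $s\le6$. So $\eps=0$, and only $s=5$ and $s=6$ remain.

If $s=6$, then $g=2$ and Lemma~\ref{lemBasic}(b) holds with equality. The word is determined by three lines with three points each. Every point lies on at most two such lines, so there are at most four of them. Thus $h_2(S)\le\binom43<k^2$.

If $s=5$, then $k=3$. Two full lines would form a $2$-cover, so at most one line is full. The total gain is therefore at most $3r+1=3g+4$, and it is at least $5g$. Hence $g=2$, and the active lines are a full line $L$ and two lines with two points each. No line contains both points outside $L$, since $\cov_2(S)=0$. So each of these two points lies on its own active line and is marked by it. These two lines meet $L$ in distinct points, because $L$ can mark only one point, and $L$ marks its third point. Thus $h_2(S)\le3\cdot2<k^2$.
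\end{proof}

When there is an $m$-cover and $s$ is large compared with $\ell$, heavy words can occur in only one situation.

\begin{lemma}\label{lemCover}
Let $S$ be a centered code with an $m$-cover, and let $\ell\ge m$ and $s\ge m\ell+1$. If $h_\ell(S)>0$, then $m=2$, $\eps=0$ and $s=2\ell+1$. If in addition $\ell=k-1$, then $h_\ell(S)<k^{k-1}e^{k-2}$.
\end{lemma}
\begin{proof}
Fix an $m$-cover $L_1,\dots,L_m$ and an $\ell$-heavy word. Suppose that $a$ active lines belong to this cover and that $b=r-a$ do not. Let $Y$ be the set of points on the former $a$ lines. A line outside the cover contains at most one point of each $L_i$, so it contributes at most $m+1$ to the total gain of the points. The $a$ lines of the cover contribute at most $|Y|+\binom a2+a$. Hence
\[
g|X|\le |Y|+\binom{a+1}2+(m+1)(r-a)\le|X|+(m+1)(r-1).
\]
The second inequality follows from $|X|\ge m+1$ if $a=0$, from $|Y|\le k<|X|$ if $a=1$, and from $\binom{a+1}2\le(a-1)(m+1)$ if $a\in[2,m]$. Thus
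\[
(g-1)(|X|-m-1)\le(m+1)(\ell-1-\eps).
\]
If $g\ge3$, this gives $|X|\le(m+1)(\ell+1-\eps)/2$. Then $s\le(m+1)(\ell+1)/2<m\ell+1$, a contradiction. Therefore, $g=2$ and $r=\ell+1-\eps\ge m$.

Every point of $Y$ lies on two of the $a$ lines, or is marked by one of them, or lies on one of the $b$ other active lines. The points outside $Y$ lie on the $m-a$ inactive lines of the cover, and they gain only from those $b$ lines. Hence
\begin{equation}\label{eqY}
|Y|\le\binom a2+a+ab\qquad\text{and}\qquad 2|X\setminus Y|\le b(m-a+1).
\end{equation}
If $a=m$, then $X=Y$, and the first inequality reads $|X|\le mr-\binom m2$. If $a<m$, the two inequalities give
\begin{equation}\label{eqA}
2|X|\le r(m+1)+a(r-m)\le 2mr-m(m-1),
\end{equation}
which is the same bound. Consequently,
\[
m\ell+1\le s\le mr-\binom m2+\eps=m\ell+1-\binom{m-1}2-(m-1)\eps .
\]
This proves that $m=2$, $\eps=0$ and $s=2\ell+1$. It also shows that the bounds used on $|X|$ are tight. Since $r>m$, equality in~\eqref{eqA} excludes $a=0$.

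Now let $\ell=k-1$, so that $k\ge3$, $r=k$ and $|X|=2k-1$. Either $L_1$ and $L_2$ are both full and meet in a point $p$, or they are disjoint and exactly one of them is full. We count the heavy words according to $a$.

\textbf{Case 1:} $a=2$. The first inequality of~\eqref{eqY} is tight. So $L_1$ and $L_2$ meet in $p$, and each $L_i$ marks a point other than $p$. The remaining $k-2$ points of $L_i$ lie on the $k-2$ other active lines, one on each. There are $k-1$ choices for the point marked by $L_1$. For each remaining point of $L_1$, there are at most $e$ choices for the other active line through it and $k$ choices for the symbol on that line. The point marked by $L_2$ is then determined. This gives at most $(k-1)(ek)^{k-2}$ words.

\textbf{Case 2:} $a=1$. Let $L_i$ be the active line of the cover. Both inequalities of~\eqref{eqY} are tight. So $L_i$ is full, and the $k-1$ other active lines join the $k-1$ points outside $L_i$ to distinct points of $L_i$. Each of these lines marks its point outside $L_i$, and $L_i$ marks its remaining point. Hence the word is determined by its support.

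For $k-2$ of the points outside $L_i$, choose the active line through the point, in at most $e$ ways each. The last line joins the last outside point to one of the two points of $L_i$ not yet met. If only one line of the cover is full, there is one choice of $i$ and there are at most two choices for the last line. If both are full, there are two choices of $i$. However, one of the two points not yet met is then $p$, which is joined to the outside points only by the inactive line of the cover. This leaves at most one choice for the last line. In either case, we get at most $2e^{k-2}$ words.

Altogether, $h_\ell(S)\le(k^{k-1}-k^{k-2}+2)e^{k-2}<k^{k-1}e^{k-2}$, since $k\ge3$.
\end{proof}

\section{The Exact Maximum for $t\le e+q-2$}\label{secFormula}

We call a centered code \emph{standard} if it has a short word and an $m$-cover in which $m-1$ lines are full and pairwise disjoint. Such a code is obtained by realizing a partition of $s-1$ points into $m-1$ sets of size $k$ and one set of size $u$. We first compute the intersection for these codes.

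\begin{lemma}\label{lemStandard}
If $S$ is standard and $\ell\le k-1$, then $|I_{e+\ell}(S)|=F_\ell(n)$.
\end{lemma}
\begin{proof}
Let $L_1,\dots,L_{m-1}$ be the disjoint full lines. Let $U$ be the set of the $u$ other points, all of which lie on the last line $L_m$ of the cover. By (L2), the points of a full line cannot be covered by fewer than $k$ other lines. Hence every $\ell$-cover contains $L_1,\dots,L_{m-1}$.

Exactly $\binom{n-m}{\ell-m}$ of the $\ell$-covers also contain $L_m$. In the others, the remaining $\ell-m+1$ lines are chosen among $n-m$ lines. For each point of $U$, they must include one of the $e$ lines through it other than $L_m$. These $u$ sets of $e$ lines are disjoint by (L2). By inclusion--exclusion, the number of choices is the sum over $i$ in~\eqref{eqF}.

By~\eqref{eqCount}, it remains to exclude heavy words. Such a word has $r=\ell-2+g\le k-3+g$ active lines. Each point of $L_1$ is marked by $L_1$ or lies on another active line. Hence $r\ge k$, and so $g\ge3$. The total gain of the points of $L_1$ is then at most
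\[
k+1+2(r-1)\le3k+2g-7=gk-(g-3)(k-2)-1<gk,
\]
a contradiction.
\end{proof}

We now prove that no code does better.

\begin{theorem}\label{thmFormula}
Let $s>q\ge3$, $d=2e+1\ge3$ and $t=e+\ell$.
\begin{itemize}
\item[(a)] If $1\le\ell\le q-2$ and $n$ is large, then $N_t^q(s,d)=F_\ell(n)$, and every standard code attains this value.
\item[(b)] If $\ell\ge q-1$, then $N_t^q(s,d)=F_\ell(n)+\Ordo(n^{\ell-q+1})$ as $n\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from (a) by Lemma~\ref{lemLift} with $\lambda=q-2$ and $c=0$. For (a), let $\ell\le k-1$ and let $S$ be a centered $\ell$-optimal code, which exists by Lemma~\ref{lemLex}. By Lemma~\ref{lemStandard}, it is enough to show that $|I_t(S)|\le F_\ell(n)$. If $\ell<m$, then Lemma~\ref{lemNoCover}(a) shows that all centered codes, including the standard ones, give the same value. Hence we assume that $m\le\ell\le k-1$.

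The code $S$ is $m$-optimal, and a standard code has an $m$-cover. By~\eqref{eqCount} and Lemma~\ref{lemNoCover}(b), the code $S$ also has an $m$-cover $L_1,\dots,L_m$. Put $\lambda=\min\{\ell,m-1+u\}$. Then $\lambda\ge m$ and
\begin{equation}\label{eqS}
s-1=(k-1)(m-1)+(m-1+u)\ge m\lambda,
\end{equation}
with equality only if $\lambda=k-1=m-1+u$.

Call a $\lambda$-cover \emph{extra} if it does not contain all of $L_1,\dots,L_m$, and let $E$ be the number of extra covers. Put $\delta=e^u$ if $\lambda=m-1+u$, and $\delta=0$ otherwise. By the count in the proof of Lemma~\ref{lemStandard}, the sum over $i$ in $F_\lambda(n)$ equals $\delta$. Since $S$ is $\lambda$-optimal, \eqref{eqCount} and Lemma~\ref{lemStandard} give
\begin{equation}\label{eqCompare}
0\le |I_{e+\lambda}(S)|-F_\lambda(n)=k^\lambda(E-\delta)+h_\lambda(S).
\end{equation}

Suppose that an extra cover omits $a\ge1$ of the lines $L_i$. It then has $b=\lambda-m+a$ other lines, and each of them contains at most $a$ points of the omitted lines. Since $b+1\le\lambda+1\le k$ and $\lambda-m+1\le u$, we obtain
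\begin{equation}\label{eqExtra}
\begin{split}
s-\eps=|X|&\le k(m-a)+ab\\
&=k(m-a)+(a-1)(b+1)+(\lambda-m+1)\le k(m-1)+u=s-1 .
\end{split}
\end{equation}
Thus an extra cover can exist only if $\eps=1$ and $\lambda=m-1+u$. Moreover, equality then holds throughout~\eqref{eqExtra}, so either $a=1$, or $a=m$ and $\lambda=k-1$.

We next show that $h_\lambda(S)=0$. Otherwise, Lemma~\ref{lemCover} and~\eqref{eqS} give $m=2$, $\eps=0$, $\lambda=k-1$ and $u=k-2$, as well as $h_\lambda(S)<k^\lambda e^u=k^\lambda\delta$. As $\eps=0$, we have $E=0$, and this contradicts~\eqref{eqCompare}. Hence $h_\lambda(S)=0$ and $E\ge\delta$. Three cases remain.

\textbf{Case 1:} There is no extra cover. Then $\delta=0$, so $\lambda<m-1+u$ and $\lambda=\ell$. By~\eqref{eqCompare}, we have $|I_t(S)|=F_\ell(n)$.

\textbf{Case 2:} Some extra cover has $a=1$. By the equality in~\eqref{eqExtra}, the $m-1$ lines $L_i$ that it retains are full and pairwise disjoint. Thus $S$ is standard, and Lemma~\ref{lemStandard} applies.

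\textbf{Case 3:} Extra covers exist, and all of them have $a=m$. Then $\lambda=\ell=k-1$, $u=k-m$ and $|X|=m(k-1)$. Each extra cover partitions $X$ into $k-1$ lines with $m$ points each, none of which is an $L_i$. Fix an order of the points, and build such a cover by repeatedly choosing its line through the first uncovered point. There are at most $e$ choices at each step. After $u$ steps, the last $m-1$ lines are determined. Indeed, if there were two completions, a line belonging to only one of them would have its $m$ points covered by $m-1$ other lines, contrary to (L2). Hence $E\le e^u=\delta$, and~\eqref{eqCompare} gives $|I_t(S)|=F_\ell(n)$.
\end{proof}

\begin{example}
For the DNA alphabet $q=4$, every $e\ge1$ and large $n$, Theorem~\ref{thmFormula} gives
\[
N^4_{e+2}(s,2e+1)=\begin{cases}3n+9e+10,& s=5,\\ 3n+10,& s\in\{6,7\},\\ 3n+1,& s\ge8.\end{cases}
\]
\end{example}

\section{The Maximum for $t\ge e+q-1$}\label{secDesigns}

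In this section, we take $s=mk+1$, that is, $u=k$. For $m\le k$, we identify the first coefficient that Theorem~\ref{thmFormula} leaves undetermined.

\subsection{Parallel Classes of Transversal Designs}

Take $m$ disjoint \emph{groups} of $k$ points each. A \emph{partial transversal design} on these groups is a family of \emph{blocks} such that every block consists of one point from each group and two blocks share at most one point. A \emph{parallel class} is a set of $k$ pairwise disjoint blocks; different parallel classes may share blocks. Let $P(m,k,e)$ be the maximum number of parallel classes in such a design when every point lies in at most $e$ blocks. Clearly, $P(m,k,e)\ge1$.

\begin{theorem}\label{thmDesign}
Let $q=k+1\ge3$, $d=2e+1\ge3$ and $s=mk+1$ with $m\in[2,k]$.
\begin{itemize}
\item[(a)] For large $n$,
\[
N_{e+k}^q(s,d)=V_q(n,k-1)+k^k\left(\binom{n-m}{k-m}+P(m,k,e)\right).
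\]
Every centered code attaining this value has a short word, and its lines include the groups and the blocks of a partial transversal design with $P(m,k,e)$ parallel classes.
\item[(b)] For every $\ell\ge k$, as $n\to\infty$,
\[
N_{e+\ell}^q(s,d)=F_\ell(n)+k^\ell P(m,k,e)\binom n{\ell-k}+\Ordo(n^{\ell-k-1}).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We have $2s-q(m+1)=(m-1)(k-1)>0$. By Lemma~\ref{lemBasic}(a), no centered code has an $m$-heavy word. A standard code has an $m$-cover, so by~\eqref{eqCount} every centered $m$-optimal code has one. Furthermore, $m$ lines contain at most $mk=s-1$ points. Hence a centered code with an $m$-cover has a short word, and the lines of the cover are full and pairwise disjoint.

By Lemma~\ref{lemLex}, a $k$-optimal code is $m$-optimal and can be centered. It therefore suffices to consider centered codes $S$ with an $m$-cover $L_1,\dots,L_m$. Since $\eps=1$, Lemma~\ref{lemCover} with $\ell=k$ gives $h_k(S)=0$.

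Regard $L_1,\dots,L_m$ as groups. Every other line has at most one point in each group. Those with exactly $m$ points form a partial transversal design $\mathcal D$, in which every point lies in at most $e$ blocks. There are $\binom{n-m}{k-m}$ $k$-covers that contain all the groups. If a $k$-cover omits a group $L_i$, then each of its $k$ lines must meet $L_i$, so it contains no group. Its lines have at most $m$ points each and cover $mk$ points, so they form a parallel class of $\mathcal D$. Conversely, every parallel class is a $k$-cover. Hence, if $\mathcal D$ has $p$ parallel classes, then~\eqref{eqCount} gives
\[
|I_{e+k}(S)|=V_q(n,k-1)+k^k\left(\binom{n-m}{k-m}+p\right).
\]
As $m\le k$, every design allowed in the definition of $P(m,k,e)$ can be realized together with its groups, as in Section~\ref{secCentered}. This proves (a).

The sum over $i$ in $F_k(n)$ vanishes, because it counts the sets of $k-m+1<k$ lines that meet $u=k$ disjoint sets. Thus (a) says that $N_k-F_k=k^kP(m,k,e)$, and (b) follows from Lemma~\ref{lemLift}.
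\end{proof}

Since $P(m,k,e)\ge1$, the range in Theorem~\ref{thmFormula}(a) and the error term in Theorem~\ref{thmFormula}(b) are best possible for every $q\ge3$ and every odd $d\ge3$.

Familiar extremal problems appear already for small $m$. The number $P(2,k,e)$ is the largest permanent of a $k\times k$ zero-one matrix with at most $e$ ones in each row and column. For $e\ge k\ge3$, the number $P(3,k,e)$ is the largest number of transversals in a partial Latin square of order $k$. It is thus determined by the maximum intersection of only $3q-2$ balls.

\subsection{Latin Squares and Projective Planes}

We use the following classical facts; see~\cite{Handbook}. For $\rho\ge2$, a \emph{$\rho$-net of order $k$} is a set of $\rho$ partitions of $k^2$ points into sets of size $k$ such that sets from different partitions meet in exactly one point. Such a net exists if and only if $\rho\le M(k)+2$. Here a single Latin square counts as a mutually orthogonal family, so $M(k)\ge1$. For $k\ge2$, we have $M(k)\le k-1$, and the following are equivalent:
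\begin{itemize}
\item $M(k)=k-1$;
\item there is a projective plane of order $k$;
\item there is an affine plane of order $k$, that is, a family of $k$-subsets of $k^2$ points in which every two points lie in exactly one member.
\end{itemize}

\begin{corollary}\label{corMOLS}
Let $q=k+1\ge3$ and $e\ge1$. For large $n$,
\[
N_{e+k}^q(k^2+1,2e+1)=V_q(n,k-1)+k^k\min\{e+1,M(k)+2\}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thmDesign}(a) with $m=k$, we need to show that $P(k,k,e)+1=\min\{e+1,M(k)+2\}$.

Consider a design with $p\ge1$ parallel classes. Its blocks have $k$ points. Given two distinct classes, take a block of the first that is not in the second. It meets all $k$ blocks of the second class, so none of these belongs to the first class. Thus distinct classes share no block, and blocks from distinct classes meet in exactly one point. It follows that $p\le e$ and that the classes, together with the partition into groups, form a $(p+1)$-net. Hence $p+1\le\min\{e+1,M(k)+2\}$.

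Conversely, take a net with $\min\{e+1,M(k)+2\}$ partitions. Use one partition as the groups and the sets of the other partitions as the blocks. This design attains the bound.
\end{proof}

For three balls, $q\ge3$ and sufficiently large $n$, the optimal centers are equidistant~\cite{JLLP}. The next theorem tells exactly when this extends to $k^2+1$ balls at distance $2k+1$.

\begin{theorem}\label{thmPlane}
Let $q=k+1\ge3$, $s=k^2+1$, $d=2k+1$ and $t\ge2k$, and let $n$ be large. If a projective plane of order $k$ exists, then every code attaining $N_t^q(s,d)$ has all its pairwise distances equal to $d$. If no such plane exists, then no code attaining $N_t^q(s,d)$ is equidistant.
\end{theorem}
\begin{proof}
Here $e=k$ and $\ell\ge k$. Let $S$ be $\ell$-optimal. By Lemma~\ref{lemLex}, it is $k$-optimal, and we may assume that it is centered. By Theorem~\ref{thmDesign}(a), it has a short word, which by (L3) is at distance $d$ from each of the $k^2$ points. By (L2), the code is therefore equidistant if and only if every two points lie on a common line.

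If a plane exists, then $P(k,k,k)=k$. By Theorem~\ref{thmDesign}(a) and the proof of Corollary~\ref{corMOLS}, the lines of $S$ include a $(k+1)$-net. In this net, each point is joined to $(k+1)(k-1)=k^2-1$ other points, that is, to all of them.

Conversely, suppose that every two points lie on a common line. The $k+1$ lines through a point contain all $k^2-1$ other points, so they are all full. Hence the nonempty lines form an affine plane of order $k$.
\end{proof}

\begin{example}
In the setting of Theorem~\ref{thmPlane}, the optimal centers are equidistant whenever $q-1$ is a prime power. They are not equidistant for any $q\equiv7\pmod 8$, since the Bruck--Ryser theorem~\cite{BR} excludes planes of order $k\equiv6\pmod8$. Nor are they equidistant for $q=11$, since there is no plane of order $10$~\cite{LTS}. For large $n$, Corollary~\ref{corMOLS} gives
\begin{align*}
N_{12}^{7}(37,13)&=V_7(n,5)+3\cdot6^6,\\
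N_{20}^{11}(101,21)&=V_{11}(n,9)+(M(10)+2)\cdot10^{10},\\
N_{24}^{13}(145,25)&\le V_{13}(n,11)+13\cdot12^{12}.
\end{align*}
The first line uses Tarry's theorem $M(6)=1$ (see~\cite{Handbook}). Equality holds in the last line if and only if there is a projective plane of order $12$. To our knowledge, neither this question nor the value of $M(10)$ has been settled.
\end{example}

\begin{remark}
The first paragraph of the proof of Theorem~\ref{thmDesign} does not use the assumption $m\le k$. Together with~\eqref{eqCount} and the realization in Section~\ref{secCentered}, it shows that, for every $m\ge2$ and large $n$,
\[
N^q_{e+m}(mk+1,2e+1)=V_q(n,m-1)+k^mR.
\]
Here $R$ is the maximum number of perfect matchings in a $k$-uniform hypergraph on $mk$ vertices in which all degrees are at most $e+1$ and two edges share at most one vertex. For $q=3$, these hypergraphs are simple graphs. By the Kahn--Lov\'asz theorem (see~\cite{AF}), a graph with positive degrees $d_i$ has at most $\prod_i(d_i!)^{1/(2d_i)}$ perfect matchings. If $e+1$ divides $m$, then disjoint copies of $K_{e+1,e+1}$ are therefore optimal, and $R=((e+1)!)^{m/(e+1)}$.
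\end{remark}

\section{Conclusion}\label{secConclusion}

We considered the question of~\cite{JLLP} on more than three balls in the case where $s>q\ge3$, the distance $d=2e+1\ge3$ is odd and $n$ is large. For $e<t\le e+q-2$, one construction is optimal for every such $s$, and $N_t^q(s,d)$ is given by~\eqref{eqF}. From $t=e+q-1$ on, the values for $s=(q-1)^2+1$ and $d\ge2q-1$ determine the maximum number of mutually orthogonal Latin squares of order $q-1$. Thus a description of the optimal centers for all parameters would have to settle the existence problem for finite projective planes.

Several questions remain. For $t\ge e+q-1$, we identified the coefficient of $n^{\ell-q+1}$ only for special values of $s$, and we did not determine the lower coefficients in general. It would be interesting to know whether these lower coefficients distinguish between nonisomorphic planes of the same order. Finally, our threshold for $n$ is exponential in $st$, and we do not know the smallest length from which the formulas hold.

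\begin{thebibliography}{99}

\bibitem{Lev} V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{JLL24} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``The Levenshtein's sequence reconstruction problem and the length of the list,'' \emph{IEEE Trans. Inform. Theory}, vol.~70, no.~2, pp.~1050--1066, 2024.

\bibitem{JLLP} V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj, ``The size of the intersection of $q$-ary Hamming balls,'' arXiv:2606.09158, 2026.

\bibitem{YB} E.~Yaakobi and J.~Bruck, ``On the uncertainty of information retrieval in associative memories,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, no.~4, pp.~2155--2165, 2019.

\bibitem{VWV} B.~Vu, S.~Wang, and V.~K. Vu, ``List reconstruction problem with list size two,'' arXiv:2605.23638, 2026.

\bibitem{JLL21} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``On Levenshtein's channel and list size in information retrieval,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, no.~6, pp.~3322--3341, 2021.

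\bibitem{JLL25} V.~Junnila, T.~Laihonen, and T.~Lehtil\"a, ``Levenshtein's sequence reconstruction problem and results for larger alphabet sizes,'' \emph{Theoret. Comput. Sci.}, vol.~1045, art.~115279, 2025.

\bibitem{CDLL} Y.~M. Chee, S.~H. Dau, A.~C.~H. Ling, and S.~Ling, ``Linear size optimal $q$-ary constant-weight codes and constant-composition codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~1, pp.~140--151, 2010.

\bibitem{vL} J.~H. van Lint, ``A theorem on equidistant codes,'' \emph{Discrete Math.}, vol.~6, pp.~353--358, 1973.

\bibitem{Handbook} C.~J. Colbourn and J.~H. Dinitz, Eds., \emph{Handbook of Combinatorial Designs}, 2nd~ed. Chapman \& Hall/CRC, 2007.

\bibitem{BR} R.~H. Bruck and H.~J. Ryser, ``The nonexistence of certain finite projective planes,'' \emph{Canad. J. Math.}, vol.~1, pp.~88--93, 1949.

\bibitem{LTS} C.~W.~H. Lam, L.~Thiel, and S.~Swiercz, ``The non-existence of finite projective planes of order 10,'' \emph{Canad. J. Math.}, vol.~41, pp.~1117--1123, 1989.

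\bibitem{AF} N.~Alon and S.~Friedland, ``The maximum number of perfect matchings in graphs with a given degree sequence,'' \emph{Electron. J. Combin.}, vol.~15, Note~N13, 2008.

\end{thebibliography}

\end{document}
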